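# Pivotal estimation at the noise level of the oracle model in heteroscedastic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high-dimensional regression with fixed regressors when each error has its own unknown variance. We construct a scale-equivariant estimator, computed by conic programming, whose risk is governed by the score variances of the regressors in the oracle model. For well-conditioned models, its risk is within a logarithmic factor of the risk of oracle least squares, up to a negligible remainder, for every variance profile. The errors need two moments and a scale-free bound on their skewness. The design must satisfy a restricted eigenvalue condition, and the leverages of the oracle model must be at most a small multiple of $1/\log(np)$. Nothing is assumed about the size of the entries or the score variances of the other regressors. Lower bounds show that the leverage threshold and the logarithmic factor have the right order, and that some restriction on skewness is necessary. With default tuning, the procedure also attains the bounds that Belloni, Chernozhukov and Wang proved for the square-root Lasso, under their conditions.

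## 1. Introduction

Suppose that we observe
$$y_i=f(z_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
at fixed points $z_i$. The errors may be skewed and heavy-tailed, and no model is available for their variances $\sigma_i^2$. We estimate the values $f_i=f(z_i)$ from a dictionary $x_i=P(z_i)\in\mathbb R^p$, normalized by $n^{-1}\sum_i x_{ij}^2=1$. The dimension $p$ may be much larger than $n$. We have in mind functions that are close to $x_i'\beta_0$ for some $\beta_0$ with a small support $T$, of size $s$.

Belloni, Chernozhukov and Wang [4, Theorem 7] showed that the square-root Lasso with iterated penalty loadings has squared prediction error of order $\sigma^2s\log(p\vee n)/n$. Here $\sigma^2$ is the average variance, which the estimator does not use. Write
$$v_j=\frac1n\sum_{i=1}^n x_{ij}^2\sigma_i^2,\qquad \bar v=\frac1p\sum_{j=1}^pv_j,\qquad M_n=\max_{i,j}|x_{ij}|.$$
Their Condition P requires more than four moments and two-sided bounds on sparse eigenvalues. It also implies
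$$v_j\asymp\sigma^2\ \text{ for all }j,\qquad \log^3p\,\log^2n\lesssim n,\qquad M_n^4\,s\log(p\vee n)\log n=o(n).\tag{1.2}$$
So every regressor must see about the same amount of noise, and a single irrelevant regressor with a large entry can void the guarantee.

An oracle that knows $T$ needs none of (1.2). The variance part of the prediction risk of least squares on $T$ is $n^{-1}\sum_{j\in T}v_j$, up to factors given by the extreme eigenvalues of the Gram matrix of $T$. We show that this benchmark can be matched up to a logarithm. Our estimator satisfies
$$\mathrm E\,\frac1n\sum_{i=1}^n(x_i'\hat\beta-f_i)^2\lesssim\frac1n\sum_{i=1}^n(x_i'\beta_0-f_i)^2+\frac{\log(np)}{\kappa^2n}\sum_{j\in T}v_j+\frac{\bar v}{\kappa^2n^2}\tag{1.3}$$
for every $\beta_0$ whose support has restricted eigenvalue at least $\kappa$ and satisfies
$$\max_{i\le n}\frac1n\sum_{j\in T}x_{ij}^2\le\frac{\kappa^2}{C\log(np)}.\tag{1.4}$$

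For orthonormal dictionaries and known variances, inequalities like (1.3) go back to Donoho and Johnstone [15] and Johnstone and Silverman [20]. For general dictionaries, bounds with coordinate-specific variances are known in density estimation and Poisson models [5, 18]. In those models the variance of a score can be estimated before the signal is. In regression it must be estimated from residuals. An underfitted model inflates the residuals, and an overfitted model can absorb large errors and hide them. The iterated loadings of [2, 4] and the self-normalized programs of [3, 16] control this feedback through conditions on all regressors.

Later work has mostly refined bounds that involve one noise level. Derumigny [14] obtained the optimal factor $\log(p/s)$ for square-root estimators with Gaussian errors. Minsker, Ndaoud and Wang [23] treated i.i.d. heavy-tailed errors that are independent of a sub-Gaussian design. Robust losses and robust gradients are studied in [24, 25, 27]. Other papers model the variance function [12] or seek to profit from unusually accurate observations [11]. We are not aware of an earlier bound of the form (1.3) for general dictionaries without a variance model.

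We make three contributions. The first is the estimator, with a deterministic error bound that holds for every realization of the noise (Theorem 1). The main idea is to constrain the leverage of the fitted model. Models with small leverage and small estimated noise form a polytope once their indicator vectors are relaxed. Over this polytope, residuals are uniformly reliable substitutes for errors.

The second is a set of risk bounds under primitive conditions. Theorem 2 gives (1.3). Theorem 3 drops the skewness condition when a bound on $s$ is supplied. Theorem 4 shows that the prediction, $\ell_1$ and sparsity bounds for the square-root Lasso in [4, Theorem 7] are attained under Condition P, with tuning that depends only on $n$ and $p$. The third contribution is a set of lower bounds (Theorem 5).

The results have limitations. The number $\kappa$ in (1.3) is an input. The default $\kappa=(\log n)^{-1/2}$ costs a factor $\log n$ in (1.3), although it costs nothing under Condition P. The numerical constants are large and not optimized. We do not cover the collinear designs of [4, Theorem 1].

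*Notation.* We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, $\circ$ for the coordinatewise product, and $a_+=a\vee0$. The vector $\delta_T$ agrees with $\delta$ on $T$ and vanishes elsewhere. Averaging over $i\le n$ is denoted by $\mathbb E_n$, and $\bar{\mathrm E}=\mathrm E\,\mathbb E_n$. The constant $C$ may change from line to line and is absolute unless stated otherwise.

## 2. Setting and estimator

Let $Y$, $F$, $\xi$ and $X_j$ be the vectors $(y_i)$, $(f_i)$, $(\varepsilon_i)$ and $(x_{ij})_{i\le n}$ divided by $\sqrt n$. Then $Y=F+\xi$, the matrix $X=[X_1,\dots,X_p]$ has unit columns, and $\|X\delta\|$ is the prediction norm of $\delta$. For any $\beta_0\in\mathbb R^p$ put
$$T=\operatorname{supp}(\beta_0),\qquad s=|T|,\qquad c_s=\|F-X\beta_0\|.$$

### 2.1. Conditions on the oracle model

For $\mu\in[0,1]^p$ and $e\in\mathbb R^n$, define the leverage and the noise level of $\mu$ by
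$$h(\mu)=\max_{i\le n}\sum_{j}\mu_jX_{ij}^2,\qquad V(\mu,e)=\Big(\sum_{j}\mu_j\sum_{i}X_{ij}^2e_i^2\Big)^{1/2}.$$
We identify a set with its indicator vector. Thus $h(T)$ is the left side of (1.4), and $\mathrm EV(T,\xi)^2=n^{-1}\sum_{j\in T}v_j$ for centered errors. Since $V(\mu,\cdot)$ is a seminorm bounded by $h(\mu)^{1/2}\|\cdot\|$,
$$|V(\mu,e)-V(\mu,\tilde e)|\le h(\mu)^{1/2}\|e-\tilde e\|.\tag{2.1}$$

We use the following version of the restricted eigenvalue of [6]:
$$\kappa_T=\inf\big\{\|X\delta\|/\|\delta\|:\ \delta\ne0,\ \|\delta_{T^c}\|_1\le\|\delta_T\|_1\big\},\qquad\kappa_\emptyset=\infty.$$

The estimator has three inputs: a critical value $t>0$ for self-normalized sums, a number $\kappa\in(0,1]$, and a size cap $m\in\{1,\dots,p\}$. The default $m=p$ imposes no cap. Set
$$\zeta=\frac{\kappa}{800\,t},\qquad\|\delta\|_*=\|X\delta\|\vee\kappa\|\delta\|.$$

**Condition OM.** The support of $\beta_0$ satisfies $|T|\le m$, $\kappa_T\ge\kappa$ and $h(T)\le\zeta^2$.

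### 2.2. The estimator

**Algorithm 1.** Put $g_0=0$ and $R_k=2^{1-k}\|Y\|$. For $k=0,1,\dots$, carry out the following steps.

1. *Decode.* Let $\beta^k$ minimize $\|\beta\|_1$ subject to $\|X\beta-g_k\|\le R_k$.

2. *Define the permitted corrections.* With $0/0=0$ and $a/0=\infty$ for $a>0$, let
$$\begin{aligned}\mathcal M_k&=\Big\{\mu\in[0,1]^p:\ \|\mu\|_1\le m,\ \ h(\mu)\le\zeta^2,\ \ V(\mu,Y-g_k)\le2\zeta R_k\Big\},\\ \Theta_k&=\Big\{\theta\in\mathbb R^p:\ \sum_j\theta_j^2/\mu_j\le25R_k^2/\kappa^2\ \text{ for some }\mu\in\mathcal M_k\Big\}.\end{aligned}$$

3. *Shrink.* Let $\mu^k$ minimize $\|\beta^k-\mu\circ\beta^k\|$ over $\mu\in\mathcal M_k$. If $g_k$ is within distance $R_k$ of the set $X(\mu^k\circ\beta^k+\Theta_k)$, put $b^k=\mu^k\circ\beta^k$. Otherwise put $b^k=\beta^k$.

4. *Refit.* Let $g_{k+1}$ be the Euclidean projection of $Y$ onto $X(b^k+2\Theta_k)$.

Return $\hat\beta=\beta^k$ for the first $k$ with $\|\beta^{k+1}-\beta^k\|_*>3R_k$. If there is no such $k$, return $\hat\beta=\lim_k\beta^k$.

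Ties are broken by least Euclidean norm. Step 1 is feasible because $g_k$ lies in the range of $X$. Multiplying $Y$ by a positive constant multiplies $\hat\beta$ by the same constant.

**Remark 1 (Computation).** The set $\mathcal M_k$ is a polytope, because $V^2$ is linear in $\mu$. The map $(\theta,\mu)\mapsto\theta^2/\mu$ is jointly convex and lower semicontinuous. Hence $\Theta_k$ is convex and compact. It is also symmetric, and it is preserved when coordinates are set to zero. Each round consists of four second-order cone programs of polynomial size, which we treat as solved exactly. Stopping at $\beta^K$ changes the output by at most $12\cdot2^{-K}\|Y\|$ in the norm $\|\cdot\|_*$.

**Remark 2 (Origin of the ingredients).** Step 1 is the decoder of [9]. Step 3 is a form of Breiman's garrote [7], and $\Theta_k$ is a ball of the variational type studied in [22]. Restarting with a shrinking radius is a standard device; see, for example, [1]. The stopping rule follows Lepski's idea [21]. What is new is the set $\mathcal M_k$ and its use to control the feedback between residuals and fit.

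## 3. Finite-sample analysis

Besides $V(T,\xi)$, the noise enters the analysis only through the amounts by which the self-normalized scores exceed $t$:
$$\omega_j=\big(|X_j'\xi|-tV(\{j\},\xi)\big)_+,\qquad Z=\max_{|S|\le m}\Big(\sum_{j\in S}\omega_j^2\Big)^{1/2}.$$
By Minkowski's inequality, every $\mu\in[0,1]^p$ with $\|\mu\|_1\le m$ satisfies
$$\Big(\sum_j\mu_j(X_j'\xi)^2\Big)^{1/2}\le tV(\mu,\xi)+Z.\tag{3.1}$$

### 3.1. Properties of the iterates

Fix $\beta_0$ with $|T|\le m$ and $\kappa_T\ge\kappa$, and put
$$\Delta=tV(T,\xi)+Z,\qquad R^*=4c_s+1200\,\Delta/\kappa.$$
Call round $k$ *accurate* if $\|g_k-X\beta_0\|\le R_k$. For the analysis, we regard the iterates as defined for all $k$, whether or not the algorithm has stopped.

**Lemma 1 (Decoding).** *If round $k$ is accurate, then $\delta=\beta^k-\beta_0$ satisfies*
$$\|X\delta\|\le2R_k,\qquad\|\delta\|\le2R_k/\kappa_T,\qquad\|\delta\|_1\le2\sqrt s\,\|\delta\|.$$

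**Lemma 2 (Shrinking).** *Suppose that Condition OM holds, round $k$ is accurate and $R_k\ge R^*$. Then $\beta_0-b^k\in\Theta_k$.*

**Lemma 3 (Refitting).** *Suppose that round $k$ is accurate, $R_k\ge4c_s\vee(1200Z/\kappa)$ and $\beta_0-b^k\in2\Theta_k$. Then round $k+1$ is accurate.*

**Lemma 4 (Stopping).** *Let $\bar R\ge4c_s+4\Delta/\kappa_T$. Suppose that every accurate round $k$ with $R_k\ge\bar R$ is followed by an accurate round. Then $\|\hat\beta-\beta_0\|_*\le8\bar R$.*

### 3.2. The error bound

**Theorem 1 (Deterministic oracle inequality).** *For every $X$, $F$ and $\xi$, and every $\beta_0$ satisfying Condition OM,*
$$\|X(\hat\beta-\beta_0)\|\vee\kappa\|\hat\beta-\beta_0\|\le32\,c_s+\frac{10^4}{\kappa}\bigg\{t\Big(\frac1n\sum_{j\in T}\mathbb E_n[x_j^2\varepsilon^2]\Big)^{1/2}+Z\bigg\}.\tag{3.2}$$

The error relative to $f$ is at most $c_s$ larger. The leverage condition takes the place of the growth restriction $\bar\zeta<1$ in [4, Theorem 1]. No event is assumed, which is why Theorem 1 yields bounds in expectation.

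**Remark 3 (Locally noiseless data).** Suppose that $c_s=0$ and that the errors vanish at all observations where some regressor in $T$ is nonzero. Then $\hat\beta=\beta_0$ on the event $Z=0$, however large the remaining errors are.

The square-root Lasso $\check\beta$ of [4] has no such property. Let $X$ have orthonormal columns, and suppose that $\rho=\|(I-XX')\xi\|>0$. Its loadings are at least one and its residual has norm at least $\rho$. Its first-order conditions therefore give
$$|\check\beta_j-\beta_{0j}|\ge|\beta_{0j}|\wedge(\lambda\rho/n),\qquad j\in T,$$
where $\lambda$ is its penalty level. For strong signals, its error is thus driven by the noise in the whole sample.

## 4. Risk bounds under primitive conditions

Let $\psi_u(a)=(-u)\vee(a\wedge u)$, and fix $\alpha\in(0,1)$.

**Condition N.** One of the following holds.

(a) The joint law of the errors is invariant under changing the signs of any subset of them, and $t=\sqrt{2\log(4p/\alpha)}$.

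(b) The errors are independent, there is $W\ge0$ with
$$u\,|\mathrm E\psi_u(\varepsilon_i)|\le W\,\mathrm E\psi_u(\varepsilon_i)^2\qquad\text{for all }u>0\text{ and }i\le n,\tag{4.1}$$
and $t=1+5(1+W)\sqrt{\log(2n^3p/\alpha)}$.

Case (a) allows arbitrary dependence among the $|\varepsilon_i|$. Inequality (4.1) limits skewness and is unaffected by rescaling individual errors. Conditions of this type are familiar from the theory of self-normalized sums [13, 17].

**Lemma 5 (Two moments suffice).** *If $\mathrm E\varepsilon_i=0$ and $\mathrm E\varepsilon_i^2\le W(\mathrm E|\varepsilon_i|)^2<\infty$, then (4.1) holds.*

In particular, (4.1) holds for $\varepsilon_i=\sigma_i\eta_i$ with arbitrary $\sigma_i$ and i.i.d. centered $\eta_i$ of unit variance, with $W$ depending only on the law of $\eta_1$.

**Theorem 2 (Oracle inequality for every variance profile).** *Assume Condition N and take $m=p$. With probability at least $1-\alpha$ we have $Z=0$, so that (3.2) holds without its last term, simultaneously for all $\beta_0$ satisfying Condition OM. If the variances are finite, then*
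$$\mathrm E\|X\hat\beta-F\|^2\le C\inf_{\beta_0}\Big\{\|X\beta_0-F\|^2+\frac{t^2}{\kappa^2n}\sum_{j\in\operatorname{supp}(\beta_0)}v_j\Big\}+\frac{C\alpha\bar v}{\kappa^2n},\tag{4.2}$$
*where the infimum is over the same vectors $\beta_0$.*

Taking $\alpha=1/n$ gives (1.3), with constants depending only on $W$.

**Example H (Localized regressors).** Let $n$ be a power of two and $z_i=i/n$. Let the dictionary consist of the first $p=2^J\le n$ Haar functions. Then $\kappa_T=1$ and $h(T)\le p/n$ for every nonempty $T$. Take $\kappa=1$ and $\alpha=1/n$, and keep $W$ fixed. For a suitable $p\asymp n/\log n$, every $\beta_0$ satisfies Condition OM, and
$$\mathrm E\|X\hat\beta-F\|^2\lesssim\|F-XX'F\|^2+\sum_{j\le p}\min\Big\{(X_j'F)^2,\frac{v_j\log n}{n}\Big\}+\frac{\bar v}{n^2}.$$
Here $v_j$ is the average variance over the support of the $j$th function. Since $M_n^2=p/2$, the restrictions (1.2) allow only $p=o(\sqrt n)$. At that resolution, one jump of $f$ can already cause a squared approximation error much larger than $n^{-1/2}$.

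**Example G (Unbounded regressors).** Suppose that the regressors in $T$ are normalized i.i.d. Gaussian draws. Then $h(T)\lesssim(s+\log n)/n$ with high probability. For fixed $\kappa$ and $W$, (1.4) asks only that $(s+\log n)\log(np)\le n/C$, whatever the tails of the other regressors. Even when all regressors are Gaussian, (1.2) requires $s\log^3(p\vee n)\log n=o(n)$.

Without a restriction on skewness, (4.2) is unattainable; see Theorem 5(c). If a bound on $s$ is supplied, the usual Gaussian rate still holds, with the largest score variance as the noise level.

**Theorem 3 (Arbitrary centered errors).** *Let the errors be independent, with mean zero and finite variances. Take $t=\sqrt{2\log(ep/m)}$. Then every $\beta_0$ satisfying Condition OM obeys*
$$\mathrm E\|X\hat\beta-F\|^2\le C\Big\{c_s^2+\frac{m\log(ep/m)}{\kappa^2n}\max_{j\le p}v_j\Big\}.$$

We now return to the assumptions of [4], restated in our notation. Let $\sigma^2=\bar{\mathrm E}\varepsilon^2>0$ and $\ell_n\to\infty$. Let $\phi_{\min}$ and $\phi_{\max}$ be the extreme values of $\|X\delta\|^2/\|\delta\|^2$ over nonzero $\delta$ with at most $s\ell_n$ nonzero coordinates outside $T$.

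**Condition P.** The errors are independent and centered, and $s\ge1$. For constants $q>4$ and $C_P$,
$$\bar{\mathrm E}|\varepsilon/\sigma|^q\le C_P,\qquad\min_jv_j\ge\sigma^2/C_P,\qquad\max_j\bar{\mathrm E}|x_j\varepsilon/\sigma|^3\le C_P,\qquad\phi_{\max}\le C_P\phi_{\min}.$$
In addition, $M_n^2=o(\ell_n)$ and
$$\log p\le C_P\Big(\frac n{\log^2n}\Big)^{1/3},\qquad\ell_n^2s\log(p\vee n)\le\frac{C_Pn}{\log n},\qquad c_s^2\le C_P\sigma^2\frac{s\log(p\vee n)}n.$$

To obtain sparse coefficients, we apply the Lasso to the fitted values:
$$\tilde\beta\in\arg\min_\beta\Big\{\tfrac12\|X\hat\beta-X\beta\|^2+\tau\|\beta\|_1\Big\},\qquad\tau=\frac{t\,\|Y-X\hat\beta\|}{\sqrt n}.$$

**Theorem 4 (Default tuning under Condition P).** *Assume Condition P. Take $m=p$, $t=\sqrt{2\log(4np)}$ and $\kappa=(\log n)^{-1/2}$, and put $r_n=\sigma t\sqrt{s/n}$. For all large $n$, with probability at least $1-C(n^{-1}+n^{1-q/4})$,*
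$$\|X\hat\beta-F\|\vee\|X\tilde\beta-F\|\le Cr_n,\qquad\|\tilde\beta-\beta_0\|_1\le C\sqrt s\,r_n,\qquad|\operatorname{supp}(\tilde\beta)|\le Cs.$$
*The constant $C$ depends only on $q$ and $C_P$.*

The conservative value of $\kappa$ does not appear in these bounds. This is the purpose of the alternative $b^k=\beta^k$ in Step 3.

## 5. Lower bounds

Divide $n=Bp$ observations into $p$ blocks of size $B$. Let $x_{ij}=\sqrt p$ if $i$ lies in block $j$, and $x_{ij}=0$ otherwise. Then $X'X=I$, and every nonempty $T$ has $\kappa_T=1$ and $h(T)=1/B$.

**Theorem 5 (Sharpness).** *For this design, the following statements hold for arbitrary estimators $\hat F$.*

(a) *Let $s<p$ divide $p$, and put $x=B^{-1}\log(p/s)$. There is a symmetric law of variance one such that, for i.i.d. errors with this known law,*
$$\inf_{\hat F}\ \sup_{F=X\beta_0,\ |\operatorname{supp}(\beta_0)|\le s}\mathrm E\|\hat F-F\|^2\ge\frac{\sinh^2(x/2)}{16x}\cdot\frac{s\log(p/s)}n.$$

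(b) *Let the errors be independent centered Gaussian variables, with known variance $v_j>0$ on block $j$. Suppose that the risk of $\hat F$ at $F=0$ is at most $A\bar v/n$, where $L=\log(p/(2A))\ge1$. Then there is a set $J$ with $\sum_{j\in J}v_j\ge\frac12\sum_jv_j$ such that*
$$\sup_{F\in\mathbb RX_j}\mathrm E\|\hat F-F\|^2\ge(\sqrt L-1)^2\,\frac{v_j}n\qquad\text{for every }j\in J.$$

(c) *Let $B\ge2$. Suppose that $\hat F$ recovers every multiple of $X_1$ exactly from noiseless data. Then there are independent, bounded, centered errors with $\bar v>0$ for which its risk at $F=0$ is at least $p\bar v/(4n)$.*

By Theorem 3 with $m=s$, the rate $s\log(ep/s)/n$ is attainable when $h(T)\log(ep/s)$ is below a constant. By part (a), it is unattainable when $h(T)\log(p/s)\to\infty$. The case $s=1$ shows in the same way that the leverage threshold in Theorem 2 has the right order. The effect of heavy tails in the extreme case $B=1$ is known from [10].

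Part (b) shows that the factor $v_j\log p$ is needed for every profile of block variances. Part (c) shows that, without a skewness condition, the remainder in (4.2) would have to be larger by a factor of order at least $p$.

## Appendix A. Proofs of Section 3

In the first three proofs we write $R=R_k$.

**Proof of Lemma 1.** The vector $\beta_0$ is feasible in Step 1. Hence $\|X\delta\|\le2R$ and $\|\beta^k\|_1\le\|\beta_0\|_1$. The second inequality gives $\|\delta_{T^c}\|_1\le\|\delta_T\|_1$. The remaining claims follow from the definition of $\kappa_T$ and the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 2.** Since round $k$ is accurate and $c_s\le R/4$,
$$\|(Y-g_k)-\xi\|=\|F-g_k\|\le5R/4.\tag{A.1}$$
Also $V(T,\xi)\le\kappa R/(1200t)=2\zeta R/3$. By (2.1),
$$V(T,Y-g_k)\le(2/3+5/4)\zeta R\le2\zeta R.$$
Together with Condition OM, this shows that $1_T\in\mathcal M_k$.

Put $\delta=\beta^k-\beta_0$, $b=\mu^k\circ\beta^k$ and $\theta=\beta_0-b$. Comparing $\mu^k$ with $1_T$ gives $\|\beta^k-b\|\le\|\delta_{T^c}\|$. Therefore
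$$\|\theta_T\|\le\|\delta_T\|+\|\delta_{T^c}\|\le\sqrt2\,\|\delta\|,\qquad\theta_j=-\mu_j^k\delta_j\quad(j\notin T).$$
The vector $\nu=(\mu^k+1_T)/2$ belongs to $\mathcal M_k$ by convexity. Using Lemma 1,
$$\sum_j\frac{\theta_j^2}{\nu_j}\le2\|\theta_T\|^2+2\sum_{j\notin T}\mu_j^k\delta_j^2\le6\|\delta\|^2\le\frac{24R^2}{\kappa^2}.$$
Thus $\theta\in\Theta_k$. In particular, $X(b+\Theta_k)$ contains $X\beta_0$, which is within distance $R$ of $g_k$. So Step 3 chooses $b^k=b$. ∎

**Proof of Lemma 3.** Inequality (A.1) holds again. By (2.1), every $\mu\in\mathcal M_k$ has $V(\mu,\xi)\le13\zeta R/4$. Then (3.1) gives
$$\Big(\sum_j\mu_j(X_j'\xi)^2\Big)^{1/2}\le\Big(\frac{13}{3200}+\frac1{1200}\Big)\kappa R\le\frac{\kappa R}{200}.$$
By the Cauchy–Schwarz inequality,
$$|\xi'X\theta|\le\frac{5R}{\kappa}\cdot\frac{\kappa R}{200}=\frac{R^2}{40}\qquad\text{for all }\theta\in\Theta_k.$$

Both $g_{k+1}$ and $X\beta_0$ lie in the convex set $X(b^k+2\Theta_k)$, so their difference lies in $4X\Theta_k$. Let $D$ be the norm of this difference. The variational inequality for the projection yields
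$$D^2\le(Y-X\beta_0)'(g_{k+1}-X\beta_0)\le c_sD+\frac{R^2}{10}\le\frac{RD}4+\frac{R^2}{10}.$$
This forces $D\le R/2=R_{k+1}$. ∎

**Proof of Lemma 4.** The hypotheses persist when $\bar R$ is increased, so we may assume $\bar R>0$. By (3.1),
$$|\xi'X\beta_0|\le\Delta\|\beta_0\|\le\Delta\|X\beta_0\|/\kappa_T.$$
Take the inner product of $X\beta_0=Y-(F-X\beta_0)-\xi$ with $X\beta_0$. This gives
$$\|\beta_0\|_*=\|X\beta_0\|\le\|Y\|+c_s+\Delta/\kappa_T\le R_0/2+\bar R/4.\tag{A.2}$$

Let $k_0$ be the first $k$ with $R_k<\bar R$. If $k_0=0$, then $\beta^0=0$ and (A.2) gives $\|\beta^{k_0}-\beta_0\|_*\le\bar R$.

If $k_0\ge1$, then (A.2) shows that round 0 is accurate, and hence so are rounds $1,\dots,k_0$. Lemma 1 gives $\|\beta^k-\beta_0\|_*\le2R_k$ for $k\le k_0$. It follows that $\|\beta^{k+1}-\beta^k\|_*\le3R_k$ for $k<k_0$, so the algorithm does not return an iterate earlier than $\beta^{k_0}$.

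In both cases $\|\beta^{k_0}-\beta_0\|_*\le2\bar R$. The stopping rule gives
$$\|\hat\beta-\beta^{k_0}\|_*\le\sum_{k\ge k_0}3R_k\le6\bar R.\qquad∎$$

**Proof of Theorem 1.** By Lemmas 2 and 3, Lemma 4 applies with $\bar R=R^*$. Finally, $8R^*=32c_s+9600\Delta/\kappa$. ∎

## Appendix B. Proofs of Section 4

**Proof of Lemma 5.** Drop the index $i$. The case $\varepsilon=0$ is trivial, so rescale to $\mathrm E|\varepsilon|=1$. Since $|\varepsilon-\psi_u(\varepsilon)|\le\varepsilon^2/(4u)$,
$$|\mathrm E\psi_u(\varepsilon)|\le\frac W{4u},\qquad\mathrm E|\psi_u(\varepsilon)|\ge1-\frac W{4u}.$$
For $u\ge W/2$ we get $\mathrm E\psi_u^2\ge1/4$, and (4.1) follows. For $u<W/2$ we have $|\psi_u|\ge(2u/W)|\psi_{W/2}|$, so $(\mathrm E\psi_u^2)^{1/2}\ge u/W$. Hence $u|\mathrm E\psi_u|\le u(\mathrm E\psi_u^2)^{1/2}\le W\,\mathrm E\psi_u^2$. ∎

The next lemma uses standard arguments for self-normalized sums [13].

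**Lemma 6 (Self-normalized sums).** *For random variables $a_1,\dots,a_n$, put $S=\sum_ia_i$, $U=(\sum_ia_i^2)^{1/2}$ and $v=\mathrm EU^2$.*

(i) *If their joint law is invariant under sign changes, then*
$$\mathrm P(|S|>tU)\le2e^{-t^2/2},\qquad\mathrm E(|S|-tU)_+^2\le4e^{-t^2/2}v.$$

(ii) *If they are independent and centered and $v<\infty$, then*
$$\mathrm E(|S|-tU-t\sqrt v)_+^2\le8e^{-t^2/2}v.$$

(iii) *Suppose that they are independent and satisfy (4.1). For $t>1$, put $\gamma=2n\exp\{-(t-1)^2/(24(1+W)^2)\}$. Then*
$$\mathrm P(|S|>tU)\le n\gamma,\qquad\mathrm E(|S|-tU)_+^2\le n^2\gamma v.$$

**Proof.** (i) Conditionally on the $|a_i|$, Hoeffding's inequality gives $\mathrm P(|S|>uU)\le2e^{-u^2/2}$. The second claim follows from $\int_t^\infty4(u-t)e^{-u^2/2}\,du\le4e^{-t^2/2}$.

(ii) Let $\tilde a$ be an independent copy of $a$, with sum $\tilde S$. Since $\mathrm E\tilde S=0$ and $\mathrm E\|\tilde a\|\le\sqrt v$,
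$$|S|-tU-t\sqrt v\le\mathrm E\big[\,|S-\tilde S|-t\|a-\tilde a\|\ \big|\ a\big].$$
Apply Jensen's inequality, and then apply (i) to $a-\tilde a$.

(iii) Put $\Lambda=3(1+W)^2$ and $u=1/(2(1+W))$. For real $z$, let $\psi=\psi_u(z)$ and $y=\psi-W\psi^2/u$. Then $|y|\le(1+W)|\psi|\le1/2$, so
$$\log(1+y)\ge y-y^2\ge\psi-\Lambda\psi^2\ge z-\Lambda z^2.$$
The last step holds because $z-\Lambda z^2$ is concave and has its maximum in $[-u,u]$. Take $z=\lambda a_i$. Then $\mathrm Ey\le0$ by (4.1), and so
$$\mathrm E\exp(\lambda a_i-\Lambda\lambda^2a_i^2)\le1\qquad\text{for all }\lambda\in\mathbb R.\tag{B.1}$$

Let $A_i$ be the event that $|S|>tU$ and $|a_i|=\max_k|a_k|$. On $A_i$ we have $a_i\ne0$, and there is $l\in\{1,\dots,n\}$ such that $w=\sqrt l\,|a_i|$ lies in $[U,\sqrt2U]$. For this $l$,
$$\Big|\sum_{k\ne i}a_k\Big|>\frac{(t-1)w}{\sqrt2},\qquad\sum_{k\ne i}a_k^2\le w^2.$$
Fix $l$, condition on $a_i$, and use (B.1) with $\lambda=\pm(t-1)/(2\sqrt2\Lambda w)$. By Markov's inequality, the last display has conditional probability at most $2\exp\{-(t-1)^2/(8\Lambda)\}$. Summing over $l$ gives $\mathrm P(A_i\mid a_i)\le\gamma$. Both claims follow by summing over $i$, since $S^2\le n^2a_i^2$ on $A_i$. ∎

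**Proof of Theorem 2.** For each $j$, apply Lemma 6(i) or (iii) to $a_i=X_{ij}\xi_i$, for which $v=v_j/n$. With either choice of $t$,
$$\mathrm P(\omega_j>0)\le\frac\alpha p,\qquad\mathrm E\omega_j^2\le\frac{\alpha v_j}{pn}.$$
Thus $\mathrm P(Z>0)\le\alpha$ and $\mathrm EZ^2\le\alpha\bar v/n$. To obtain (4.2), add $c_s$ to (3.2), square, and take expectations. ∎

**Proof of Theorem 3.** Put $\tilde\omega_j=(\omega_j-t\sqrt{v_j/n})_+$. Then
$$Z^2\le\frac{2mt^2}n\max_jv_j+2\sum_j\tilde\omega_j^2.$$
Lemma 6(ii) gives $\mathrm E\tilde\omega_j^2\le8mv_j/(epn)$. Also $\mathrm EV(T,\xi)^2\le m\max_jv_j/n$. Now use Theorem 1. ∎

**Proof of Theorem 4.** By equivariance, take $\sigma=1$. Constants may depend on $q$ and $C_P$, and $n$ is large.

*Step 1 (The noise).* We use Theorem 2.3 of [19]. For independent centered $a_i$, in the notation of Lemma 6, put $d_n=v^{1/2}/(\sum_i\mathrm E|a_i|^3)^{1/3}$. With $\Phi$ the standard normal distribution function, that theorem states
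$$\mathrm P(S\ge xU)=(1-\Phi(x))\{1+O((1+x)^3/d_n^3)\},\qquad0\le x\le d_n,$$
with an absolute implied constant. For $a_i=\pm x_{ij}\varepsilon_i$, Condition P gives $d_n\ge n^{1/6}/C$, while $t=o(n^{1/6})$. A union bound gives $\mathrm P(Z>0)\le1/n$.

Next apply Lemma 6(ii) and Markov's inequality to $a_i=x_{ij}^2(\varepsilon_i^2-\sigma_i^2)$ for each $j$, and also to $a_i=\varepsilon_i^2-\sigma_i^2$. With probability at least $1-4/n$, all these sums satisfy $|S|\le tU+(t+1)\sqrt v$.

The von Bahr–Esseen inequality [26] states that $\mathrm E|\sum_ia_i|^r\le2\sum_i\mathrm E|a_i|^r$ for independent centered $a_i$ and $1\le r\le2$. Taking $r=(q/4)\wedge2$ shows that $\mathbb E_n\varepsilon^4\le C$ with probability at least $1-C(n^{-1}+n^{1-q/4})$. On that event, $U^2\vee v\le CnM_n^4$ for all the sums above. Since $M_n^2t/\sqrt n\to0$ and $v_j\asymp1$, the event
$$Z=0,\qquad C^{-1}\le\mathbb E_n[x_j^2\varepsilon^2]\le C\ \text{ for all }j,\qquad\tfrac12\le\mathbb E_n\varepsilon^2\le2\tag{B.2}$$
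has the probability stated in the theorem. We work on this event.

*Step 2 (The design).* Unit columns give $\phi_{\min}\le1\le\phi_{\max}$, so both are of order one. As in [6], sort the coordinates of $d\in\mathbb R^p$ outside $T$ by decreasing magnitude, and split them into groups of size $\lfloor s\ell_n\rfloor$. The Euclidean norms of all groups but the first sum to at most $\|d_{T^c}\|_1/\lfloor s\ell_n\rfloor^{1/2}$. Hence
$$\|d\|\le C\Big(\|Xd\|+\frac{\|d_{T^c}\|_1}{\sqrt{s\ell_n}}\Big)\qquad\text{for all }d\in\mathbb R^p.\tag{B.3}$$
In particular, $\kappa_T\ge1/C\ge\kappa$.

Condition P gives $M_nr_n/\kappa\to0$. Thus $h(T)\le M_n^2s/n\le\zeta^2$, and Condition OM holds. Moreover, $c_s\vee\Delta\le Cr_n$ and $R^*\le Cr_n/\kappa$.

*Step 3 (Rounds below $R^*$).* We apply Lemma 4 with $\bar R=C_1r_n$, for a large constant $C_1$. The constants $C$ in this step do not depend on $C_1$. Lemmas 2 and 3 cover the rounds with $R_k\ge R^*$. Consider an accurate round with $C_1r_n\le R=R_k<R^*$. By Lemma 3, it suffices to show that $\beta_0-b^k\in2\Theta_k$.

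Put $N=n\zeta^2R^2=s\{\kappa R/(800r_n)\}^2$, so that
$$(\kappa C_1/800)^2\le N/s\le C.\tag{B.4}$$
Since $M_nR=o(1)$, (2.1), (A.1) and (B.2) give $V(\{j\},Y-g_k)^2\asymp1/n$ uniformly in $j$. Consequently, every $\mu\in\mathcal M_k$ has $\|\mu\|_1\le CN$. Conversely, every $\mu\in[0,1]^p$ with $\|\mu\|_1\le N/C$ belongs to $\mathcal M_k$; for the leverage constraint, use $h(\mu)\le M_n^2\|\mu\|_1/n$. It follows that
$$\theta\in\Theta_k\ \Longrightarrow\ \|\theta\|_1\le C\sqrt N\,R/\kappa,\tag{B.5}$$
$$\|w\|^2+C\|w\|_1^2/N\le25R^2/\kappa^2\ \Longrightarrow\ w\in\Theta_k.\tag{B.6}$$
The first implication is the Cauchy–Schwarz inequality. For the second, take $\mu_j=1\wedge\{N|w_j|/(C\|w\|_1)\}$.

By Lemma 1, $\delta=\beta^k-\beta_0$ satisfies $\|\delta\|+\|\delta\|_1/\sqrt s\le CR$. If Step 3 of the algorithm uses its second alternative, put $\theta=0$ and $w=-\delta$.

Otherwise $b^k=\mu^k\circ\beta^k$, and there is $\theta\in\Theta_k$ with $\|X(b^k+\theta)-g_k\|\le R$. Then $d=\beta_0-b^k-\theta$ satisfies $\|Xd\|\le2R$. Also $|b_j^k|\le|\delta_j|$ for $j\notin T$, so $\|d_{T^c}\|_1\le\|\delta\|_1+\|\theta\|_1$. In this case put $w=d_T-b^k_{T^c}$.

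In both cases $\beta_0-b^k=\theta_T+w$ with $\theta_T\in\Theta_k$. By (B.3) and (B.5),
$$\|w\|+\frac{\|w\|_1}{\sqrt s}\le CR\Big(1+\frac1\kappa\sqrt{\frac N{s\ell_n}}\Big).$$
Using (B.4), we obtain
$$\|w\|^2+\frac{C\|w\|_1^2}N\le\frac{CsR^2}N\Big(1+\frac N{\kappa^2s\ell_n}\Big)\le\frac{CR^2}{\kappa^2}\Big(\frac1{C_1^2}+\frac1{\ell_n}\Big).$$
For large $C_1$ and $n$, (B.6) gives $w\in\Theta_k$, and hence $\beta_0-b^k\in2\Theta_k$. Lemma 4 now yields $\|X(\hat\beta-\beta_0)\|\le8C_1r_n$.

*Step 4 (The sparse version).* Since $r_n\to0$, Step 3 and (B.2) give $\tau\asymp r_n/\sqrt s$. Put $d=\tilde\beta-\beta_0$. Comparing the Lasso objective at $\tilde\beta$ and at $\beta_0$ gives
$$\tfrac14\|Xd\|^2+\tau\|d_{T^c}\|_1\le Cr_n^2+\tau\sqrt s\,\|d\|.$$
By (B.3), the last term is at most $Cr_n\|Xd\|+C\tau\|d_{T^c}\|_1/\sqrt{\ell_n}$. Hence $\|Xd\|\le Cr_n$ and $\|d_{T^c}\|_1\le C\sqrt s\,r_n$. A second use of (B.3) gives $\|d\|_1\le C\sqrt s\,r_n$.

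The first-order conditions give $|X_j'X(\hat\beta-\tilde\beta)|=\tau$ on the support of $\tilde\beta$. So every subset $J$ of this support with $|J|\le s\ell_n$ satisfies $|J|\tau^2\le C\phi_{\max}r_n^2$, that is, $|J|\le Cs$. Since $\ell_n\to\infty$, the whole support has at most $Cs$ elements. Finally, add $c_s\le Cr_n$ to the two prediction bounds. ∎

## Appendix C. Proofs of Section 5

**Proof of Theorem 5.** (a) Put $a^2=2\sinh^2(x/2)$, and let $\mathrm P(\varepsilon_i=ka)\propto e^{-x|k|}$ for $k\in\mathbb Z$. This law is symmetric and has variance $2a^2e^{-x}/(1-e^{-x})^2=1$.

Split the blocks into $s$ groups of $G=p/s$ blocks, and draw $f$ independently across groups. With probability $1/2$ it vanishes on the group. Otherwise it equals $a$ on one uniformly chosen block and vanishes on the others. In the second case, the restriction of $F$ to the group has squared norm $D^2=Ba^2/n$.

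Fix a group, and let $\mathrm P_0$ and $\mathrm P_1$ be the laws of the data in these two cases. The likelihood ratio $L_j$ for shifting block $j$ is at most $e^{Bx}=G$. Under $\mathrm P_0$, the $L_j$ are independent with mean one. Therefore
$$\mathrm E_0\Big(\frac{d\mathrm P_1}{d\mathrm P_0}\Big)^2=\mathrm E_0\Big(\frac1G\sum_jL_j\Big)^2\le2.$$
So every event $\mathcal A$ has $\mathrm P_1(\mathcal A)\le\{2\mathrm P_0(\mathcal A)\}^{1/2}$, which implies $\mathrm P_0(\mathcal A)+\mathrm P_1(\mathcal A^c)\ge1/4$.

Let $\mathcal A$ be the event that the restriction of $\hat F$ to the group has norm at least $D/2$. The Bayes risk on the group is then at least $\frac12\cdot\frac14\cdot D^2/4$. Summing over groups gives $sB\sinh^2(x/2)/(16n)$, which is the stated bound.

(b) We use the constrained risk argument of Brown and Low [8]. Put $\hat\theta_j=X_j'\hat F$, so that $\sum_j\mathrm E_0\hat\theta_j^2\le A\bar v/n$ at $F=0$. Let
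$$J=\{j:\ \mathrm E_0\hat\theta_j^2\le2Av_j/(pn)\}.$$
Then $\sum_{j\notin J}v_j\le p\bar v/2$.

For $j\in J$, take $F=\theta X_j$ with $\theta=(Lv_j/n)^{1/2}$. The likelihood ratio with respect to $F=0$ has second moment $e^L=p/(2A)$. By the Cauchy–Schwarz inequality, $|\mathrm E\hat\theta_j|\le(v_j/n)^{1/2}$. The squared bias of $\hat\theta_j$ is therefore at least $(\sqrt L-1)^2v_j/n$.

(c) On block 1, let $\varepsilon_i=1$ with probability $1-1/B$ and $\varepsilon_i=1-B$ otherwise. Let all other errors vanish. The errors are centered and $p\bar v=v_1=B-1$. Take $F=0$. With probability $(1-1/B)^B\ge1/4$, the data equal the noiseless signal $(B/n)^{1/2}X_1$. The estimator then returns this signal, so its risk is at least $B/(4n)\ge p\bar v/(4n)$. ∎
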